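\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newcommand{\e}{\varepsilon}
\newcommand{\ut}{\underline{t}}
\newcommand{\bS}{\bar{S}}

\begin{document}
\title{\bf A short proof of the asymptotics of least-squares estimators for time-dependent SDEs driven by small L\'evy noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent We give a short, self-contained proof of the theorems of Easlick and Sun on the consistency and the limit of least-squares estimators for time-dependent stochastic differential equations with small L\'evy noise. Both theorems follow from one expansion of the contrast function, which we obtain from second moments alone. The proof uses the coefficients only near the deterministic trajectory, so it applies directly to SIR models with periodic transmission.
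\end{abstract}

\section{Introduction}

In the Susceptible-Infected-Recovered (SIR) model of Kermack and McKendrick \cite{KM}, new infections occur at rate $\beta X_tY_t$, where $X_t$ and $Y_t$ are the susceptible and infected populations. The transmission coefficient $\beta$ may vary with the season and has to be inferred from data. Easlick and Sun introduced a time-dependent version of the model with L\'evy noise in \cite{USSIR}, and studied the estimation of a periodic $\beta$ in \cite{ES}. Their theorems concern the general stochastic differential equation (SDE)
\begin{align}\label{sde}
dS^\e_t=b(t,S^\e_t,\theta)dt+\e\bigg\{\sigma(t,S^\e_t)dB_t&+\int_{\{|u|\le1\}}H(t,S^\e_{t-},u)\widetilde N(dt,du)\nonumber\\
&+\int_{\{|u|>1\}}G(t,S^\e_{t-},u)N(dt,du)\bigg\}
\end{align}
on $[0,1]$, with $S^\e_0=s\in\mathbb R^d$, $0<\e<1$ and Borel coefficients. Here $B$ is an $r$-dimensional Brownian motion, $N$ is an independent Poisson random measure with intensity $dt\,\mu(du)$ for a L\'evy measure $\mu$ on $\mathbb R^l\setminus\{0\}$, and $\widetilde N$ is the compensated measure. The filtration $(\mathcal F_t)$ satisfies the usual conditions. The parameter $\theta$ ranges over the closure $\overline\Theta$ of a bounded open convex set $\Theta\subset\mathbb R^p$, and its true value is $\theta_0$. Given observations at the times $t_k=k/n$, a least-squares estimator (LSE) $\hat\theta_{n,\e}$ is a random variable minimizing the contrast function
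$$
\Psi_{n,\e}(\theta)=n\sum_{k=1}^n|P_k(\theta)|^2,\qquad
P_k(\theta)=S^\e_{t_k}-S^\e_{t_{k-1}}-\frac1n b(t_{k-1},S^\e_{t_{k-1}},\theta).
$$
The main results of \cite{ES} are that $\hat\theta_{n,\e}$ is consistent and that $\e^{-1}(\hat\theta_{n,\e}-\theta_0)$ converges in probability to an explicit stochastic integral. Our purpose is to prove both more simply.

Estimation from discrete observations under small noise has been studied for diffusions (cf.\ e.g., \cite{GC}, \cite{SU} and \cite{Uch}) and for L\'evy and more general noises (cf.\ e.g., \cite{LSS}, \cite{LMS}, \cite{Shi} and \cite{KS}). The proof in \cite{ES} follows Long et al.\ \cite{LSS,LMS}. It shows that $S^\e$ converges by induction over the large jumps, proves separate limit theorems for the contrast, its gradient and its Hessian, and then inverts a random matrix. The delicate step is to control a martingale sum uniformly in $\theta$. For this, \cite[Lemma 5.4]{ES} refers to \cite[Lemma 3.5]{LSS}, which uses the Burkholder--Davis--Gundy inequality and a tightness criterion of Ibragimov and Has'minskii. Kobayashi and Shimizu \cite[Lemma 2.5]{KS}, also for additive noise, use the inequalities of Morrey and Kunita. Both arguments require moments of order greater than $p$. The hypotheses of \cite{ES} give the compensated jumps only two moments, so in general a further truncation would be needed.

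We replace this scheme by a single expansion of the contrast, valid on all of $\overline\Theta$ (Lemma \ref{expansion}). Its leading term gives consistency, and completing a square gives the limit. Uniformity in $\theta$ comes from estimating the \emph{square} of an $L^{2p}(\Theta)$ norm instead of its $2p$-th power. A one-variable Taylor inequality then takes the place of all higher-moment estimates (Lemma \ref{mart}). No induction over jumps, tightness criterion or Hessian of the contrast appears. The only estimates we quote from stochastic calculus are It\^o's isometry and Doob's inequality.

The individual tools are known, and our contribution is the proof assembled from them. The Taylor inequality is the 2-smoothness of $L^q$, and we reproduce its proof from D\"umbgen et al.\ \cite[Lemma 2.4]{DGVW}. See also Pinelis \cite[Proposition 2.1]{Pin}; its use on partial sums is credited in \cite{DGVW} to Nemirovski. Morrey's inequality (cf.\ \cite[Section 5.6]{Ev}) plays the same role as in \cite{KS}. Martingales in 2-smooth Sobolev spaces are familiar from the theory of stochastic flows \cite{BE}, and \cite{CW} gives sharp H\"older bounds for parameter-dependent stochastic integrals. The pathwise Gronwall bound is that of \cite[Lemma 3.1]{LSS}, and localization near the deterministic path is used in \cite{SU} and \cite{KS2}. Completing the square is a standard device of M-estimation (cf.\ \cite[Section VII.1]{Pol} and \cite[Theorem 5.23]{vdV}).

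Section 2 states the results and applies them to the SIR model. Section 3 contains the proofs, and Section 4 concludes.

\section{Least-squares estimation for time-dependent SDEs with small L\'evy noise}

\subsection{General time-dependent SDEs}

Let $S^0$ solve $dS^0_t=b(t,S^0_t,\theta_0)dt$ on $[0,1]$ with $S^0_0=s$. The assumptions of \cite{ES} are as follows.

\medskip
\noindent{\bf (A1)} Equation (\ref{sde}) has a unique strong solution for each $\e\in(0,1)$.

\smallskip
\noindent{\bf (A2)} There are a constant $K$ and Borel functions $\eta,\xi:\mathbb R^l\to[0,\infty)$ with $\int_{\{|u|\le1\}}\eta^2d\mu<\infty$ such that, for all $t\in[0,1]$, $x,y\in\mathbb R^d$ and $\theta\in\overline\Theta$,
\begin{gather*}
|b(t,x,\theta)-b(t,y,\theta)|\le K|x-y|,\qquad |b(t,x,\theta)|+|\sigma(t,x)|\le K(1+|x|),\\
|H(t,x,u)|\le K\eta(u)(1+|x|)\ \text{ if }|u|\le1,\qquad |G(t,x,u)|\le K\xi(u)(1+|x|)\ \text{ if }|u|>1.
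\end{gather*}

\noindent{\bf (A3)} On $[0,1]\times\mathbb R^d\times\Theta$, the drift $b$ has continuous mixed derivatives of order up to one in $t$, one in $x$ and three in $\theta$. They grow at most polynomially in $x$, uniformly in $(t,\theta)$.

\smallskip
\noindent{\bf (A4)} If $\theta\in\overline\Theta$ and $\theta\ne\theta_0$, then $b(t,S^0_t,\theta)\ne b(t,S^0_t,\theta_0)$ for some $t\in[0,1]$.

\smallskip
\noindent{\bf (A5)} For each $u$, the functions $\sigma$, $H(\cdot,\cdot,u)$ and $G(\cdot,\cdot,u)$ are continuous in $(t,x)$.

\smallskip
\noindent{\bf (A6)} $\e=\e_n\to0$ and $n\e\to\infty$.
\medskip

All limits are taken as $\e\to0$ and $n\to\infty$, and the symbols $o_p$ and $O_p$ refer to $P=P_{\theta_0}$. Estimators are $\overline\Theta$-valued random variables. Write $A=\partial_\theta b$, a $d\times p$ matrix. Since $\Theta$ is convex, $b$ and $A$ are Lipschitz in $\theta$, and on $\partial\Theta$ they are understood as the continuous extensions.

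\begin{thm}[{\cite[Theorem 2.1]{ES}}]\label{thm1}
Suppose (A1)--(A4) hold. If the estimators $\hat\theta^*_{n,\e}$ satisfy $\Psi_{n,\e}(\hat\theta^*_{n,\e})\le\Psi_{n,\e}(\theta_0)+o_p(1)$, then $\hat\theta^*_{n,\e}\xrightarrow{P}\theta_0$.
\end{thm}

To describe the limit, let $L^0$ be the noise evaluated along $S^0$,
$$
dL^0_t=\sigma(t,S^0_t)dB_t+\int_{\{|u|\le1\}}H(t,S^0_t,u)\widetilde N(dt,du)+\int_{\{|u|>1\}}G(t,S^0_t,u)N(dt,du),
$$
and put
$$
I=\int_0^1(A^\top A)(t,S^0_t,\theta_0)\,dt,\qquad \zeta=\int_0^1A^\top(t,S^0_t,\theta_0)\,dL^0_t.
$$

\begin{thm}[cf.\ {\cite[Theorem 2.2]{ES}}]\label{thm2}
Suppose (A1)--(A6) hold, $\theta_0\in\Theta$ and $I$ is positive definite. Then
$$
\e^{-1}(\hat\theta_{n,\e}-\theta_0)\xrightarrow{P}I^{-1}\zeta .
$$
The same is true of any estimators $\hat\theta^*_{n,\e}$ with $\Psi_{n,\e}(\hat\theta^*_{n,\e})\le\inf_\Theta\Psi_{n,\e}+o_p(\e^2)$.
\end{thm}

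The first assertion is the theorem of \cite{ES}. There the condition $\theta_0\in\Theta$ is implicit, as the proof takes a ball about $\theta_0$ inside $\Theta$. The second assertion is an extension to numerical minimizers.

\begin{rem}\label{local}\rm
We use (A2) and (A3) only through the existence of $S^0$ and the following local condition, which they imply for every $\rho>0$. Both theorems therefore hold under this weaker hypothesis.

\smallskip
\noindent{\bf (L)} For some $\rho>0$, the following holds on $T=\{(t,x):0\le t\le1,\ |x-S^0_t|\le\rho\}$. The drift $b$ is $C^2$ in $\theta$. Uniformly in $\theta\in\Theta$, the functions $b$, $A$, $\partial_\theta A$ are bounded and $b$, $A$ are Lipschitz in $(t,x)$. Moreover $|\sigma|\le C$, $|H|\le C\eta(u)$ for $|u|\le1$, and $|G|\le C\xi(u)$ for $|u|>1$, where $C$ is a constant and $\eta,\xi$ are as in (A2).
\end{rem}

When $w=(\sigma\sigma^\top)^{-1}$ exists, one may use the weighted contrast of \cite{LMS},
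$$
\Psi^w_{n,\e}(\theta)=n\sum_{k=1}^nP_k^\top(\theta)\,w(t_{k-1},S^\e_{t_{k-1}})P_k(\theta),
$$
which is set to zero if one of the inverses fails to exist. This requires one more assumption.

\medskip
\noindent{\bf (A7)} The path $S^0$ lies in an open convex set $\mathcal U$ such that $\sigma$ is smooth and $\sigma\sigma^\top$ is invertible on $[0,1]\times\mathcal U$.

\begin{cor}[cf.\ {\cite[Corollary 2.4]{ES}}]\label{cor}
If (A7) also holds, Theorems \ref{thm1} and \ref{thm2} remain true with $\Psi_{n,\e}$, $I$ and $\zeta$ replaced by $\Psi^w_{n,\e}$,
$$
I_w=\int_0^1(A^\top wA)(t,S^0_t,\theta_0)\,dt\quad\text{and}\quad \zeta_w=\int_0^1(A^\top w)(t,S^0_t,\theta_0)\,dL^0_t .
$$
\end{cor}

\subsection{Application to the SIR model with periodic transmission}

Let $d=3$ and $s\in(0,\infty)^3$. For $\theta=(\vartheta,\alpha_0,\alpha_1,\alpha_2)$ and constants $\Lambda,\nu,\gamma\ge0$, the drift studied in \cite{ES} is
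$$
b(t,x,\theta)=\begin{bmatrix}\Lambda-\nu x_1-\beta(t,\theta)x_1x_2\\ \beta(t,\theta)x_1x_2-(\nu+\gamma)x_2\\ \gamma x_2-\nu x_3\end{bmatrix},\qquad
\beta(t,\theta)=\alpha_0+\alpha_1\cos\frac{2\pi t}{\vartheta}+\alpha_2\sin\frac{2\pi t}{\vartheta}.
$$
It is not globally Lipschitz, but Remark \ref{local} applies. Take $\sigma$ polynomial in $x$ and $H=G=\sigma u$. Suppose that $\vartheta>0$ on $\overline\Theta$ and that $(\alpha_1,\alpha_2)\ne0$ at $\theta_0$. The coordinates $X^0,Y^0,Z^0$ of $S^0$ stay positive and their sum grows at most linearly. Hence $S^0$ exists on $[0,1]$, and (L) and (A5) hold with $\eta(u)=\xi(u)=|u|$.

The functions $t^je^{i\omega t}$, with $j\in\{0,1\}$ and $\omega\in\mathbb R$, are linearly independent on $[0,1]$. Thus $\beta(\cdot,\theta)=\beta(\cdot,\theta_0)$ forces $\theta=\theta_0$, which gives (A4). For the same reason the four components of $\nabla_\theta\beta(\cdot,\theta_0)$ are linearly independent, so
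$$
h^\top Ih=2\int_0^1(X^0_tY^0_t)^2\big(h^\top\nabla_\theta\beta(t,\theta_0)\big)^2dt>0\qquad(h\ne0).
$$
Both theorems therefore apply whenever (A1) and (A6) hold and $\theta_0\in\Theta$.

\section{Proofs of main results}

Throughout this section (A1) and (L) are in force. Constants $C$ do not depend on $n$, $\e$ or $\theta$, and we often omit the indices $n$ and $\e$. Put $\ut=t_{k-1}$ for $t\in(t_{k-1},t_k]$, and let $\Delta_k$ denote the increment over this interval.

Let $\tau=\inf\{t\in[0,1]:|S^\e_t-S^0_t|>\rho\}$, with $\inf\emptyset=\infty$. Set $\bS_t=S^\e_t$ for $t<\tau$ and $\bS_t=S^0_t$ for $t\ge\tau$. This process is adapted and c\`adl\`ag, and its graph lies in $T$. The noise along $\bS$ is $L=M+V$, where $M_0=V_0=0$ and
$$
dM_t=\sigma(t,\bS_t)dB_t+\int_{\{|u|\le1\}}H(t,\bS_{t-},u)\widetilde N(dt,du),\qquad
dV_t=\int_{\{|u|>1\}}G(t,\bS_{t-},u)N(dt,du).
$$
By (L) and It\^o's isometry, $M$ is a square-integrable martingale and
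\begin{equation}\label{MV}
E|M_t-M_{t'}|^2\le C|t-t'|,\qquad \int_0^1|dV_t|\le\Xi:=C\int_0^1\!\!\int_{\{|u|>1\}}\xi(u)N(dt,du).
\end{equation}
The variable $\Xi$ does not depend on $n$ or $\e$. It is almost surely a finite sum, because $\mu(\{|u|>1\})<\infty$.

\subsection{Proof of Theorem \ref{thm1}}

\begin{lem}\label{path}
We have $P(\tau>1)\to1$ and $\sup_t|\bS_t-S^0_t|=O_p(\e)$. The errors $e_k=P_k(\theta_0)-\e\Delta_kL$ satisfy $\sum_k|e_k|=O_p(n^{-1}+\e n^{-1/2})$.
\end{lem}
{\bf Proof.}\ \ Since $\bS=S^\e$ before time $\tau$,
\begin{equation}\label{stopped}
S^\e_t=s+\int_0^tb(v,\bS_v,\theta_0)dv+\e L_t\qquad\text{for }t\le\tau\wedge1 .
\end{equation}
For these $t$, Gronwall's inequality gives $|S^\e_t-S^0_t|\le C\e\sup_{v\le1}|L_v|$. The right side is $O_p(\e)$ by (\ref{MV}) and Doob's inequality. On $\{\tau\le1\}$, right-continuity gives $|S^\e_\tau-S^0_\tau|\ge\rho$. The first two claims follow.

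On $\{\tau>1\}$, equation (\ref{stopped}) gives
$$
e_k=\int_{t_{k-1}}^{t_k}\big[b(t,\bS_t,\theta_0)-b(\ut,\bS_{\ut},\theta_0)\big]dt,\qquad |\bS_t-\bS_{\ut}|\le\frac Cn+\e|L_t-L_{\ut}|.
$$
Hence $\sum_k|e_k|\le C/n+C\e\int_0^1|L_t-L_{\ut}|dt$ on this event. Finally, (\ref{MV}) yields $E\int_0^1|M_t-M_{\ut}|dt\le Cn^{-1/2}$ and $\int_0^1|V_t-V_{\ut}|dt\le\Xi/n$.\hfill$\square$

\medskip
For a function $g$ on $\Theta$, write $[g]=\sup_{\theta\ne\theta'}|g(\theta)-g(\theta')|/|\theta-\theta'|^{1/2}$.

\begin{lem}\label{mart}
Let $m_1,\dots,m_n$ be real square-integrable martingale differences for $(\mathcal F_{t_k})$. Let $f_k$ be $\mathcal F_{t_{k-1}}$-measurable random $C^1$ functions on $\Theta$ with $|\nabla f_k|\le1$. Then $g=\sum_km_kf_k$ satisfies
$$
E\big([g]^2\big)\le C\sum_{k=1}^nEm_k^2,
$$
where $C$ depends only on $\Theta$.
\end{lem}
{\bf Proof.}\ \ Let $q=2p$ and let $\|\cdot\|$ be the norm of $L^q(\Theta)$. We first bound $E\|\nabla g\|^2$. For $\phi,\psi\in L^q(\Theta)$, consider the polynomial $a(v)=\int_\Theta(\phi+v\psi)^q$. If $a$ has no real zero, then the concavity of $x^{2/q}$ and H\"older's inequality give
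$$
(a^{2/q})''\le\frac2q\,a^{2/q-1}a''=2(q-1)a^{2/q-1}\int_\Theta(\phi+v\psi)^{q-2}\psi^2\le2(q-1)\|\psi\|^2 .
$$
If $a(v_0)=0$, then $a^{2/q}=(v-v_0)^2\|\psi\|^2$, and the final bound still holds. By Taylor's formula,
\begin{equation}\label{smooth}
\|\phi+v\psi\|^2\le\|\phi\|^2+cv+(q-1)\|\psi\|^2v^2\qquad(v\in\mathbb R),
\end{equation}
where $c=(a^{2/q})'(0)$ satisfies $|c|\le2\|\phi\|\|\psi\|$. Take $\phi=\sum_{j<k}m_j\partial_if_j$, $\psi=\partial_if_k$ and $v=m_k$. Then $c$ is $\mathcal F_{t_{k-1}}$-measurable and square-integrable, so $E(cm_k)=0$. Taking expectations in (\ref{smooth}) and summing over $k$ and $i$, we get $E\|\nabla g\|^2\le C\sum_kEm_k^2$.

The lemma now follows from Morrey's inequality $[g]\le C\|\nabla g\|$, whose proof we recall. Let $\delta=|\theta-\theta'|>0$ and $Q=\theta+(\delta/\operatorname{diam}\Theta)(\Theta-\theta)$. By convexity $Q\subset\Theta$. For $y\in\{\theta,\theta'\}$ and $z\in Q$ we have $|z-y|\le2\delta$, so
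$$
|g(z)-g(y)|\le2\delta\int_0^1|\nabla g(y+v(z-y))|\,dv .
$$
As a function of $z$, the integrand has $L^q(Q)$ norm at most $v^{-p/q}\|\nabla g\|=v^{-1/2}\|\nabla g\|$. Thus $\|g-g(y)\|_{L^q(Q)}\le4\delta\|\nabla g\|$ for both values of $y$, and $|Q|^{1/q}|g(\theta)-g(\theta')|\le8\delta\|\nabla g\|$. Since $|Q|^{1/q}$ is a constant multiple of $\delta^{1/2}$, this is the required bound.\hfill$\square$

\medskip
We can now expand the contrast. Define
$$
F(\theta)=\int_0^1|b(t,S^0_t,\theta)-b(t,S^0_t,\theta_0)|^2dt,\qquad
W(\theta)=\sum_{k=1}^nA^\top(t_{k-1},\bS_{t_{k-1}},\theta)\Delta_kL .
$$

\begin{lem}\label{expansion}
We have $W(\theta_0)=O_p(1)$. There is a random variable $R=O_p(1)$ such that, on $\{\tau>1\}$ and for all $\theta=\theta_0+h\in\overline\Theta$,
\begin{equation}\label{main}
\big|\Psi(\theta)-\Psi(\theta_0)-F(\theta)+2\e h^\top W(\theta_0)\big|\le R\Big\{\e|h|^{3/2}+\Big(\frac1n+\frac{\e}{\sqrt n}\Big)|h|\Big\}.
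\end{equation}
\end{lem}
{\bf Proof.}\ \ Split $W=W_M+W_V$ according to $L=M+V$. Recall (\ref{MV}), and that $A$, $\partial_\theta A$ and $\Theta$ are bounded. Orthogonality of martingale increments gives $E|W_M(\theta_0)|^2\le C$. Lemma \ref{mart}, applied to each entry of $A$, gives $E([W_M]^2)\le C$. Pathwise, $|W_V(\theta_0)|+[W_V]\le C\Xi$. Hence $|W(\theta_0)|+[W]=O_p(1)$.

Put
$$
D(t,x)=b(t,x,\theta)-b(t,x,\theta_0)=\int_0^1A(t,x,\theta_0+vh)h\,dv,\qquad D_k=D(t_{k-1},\bS_{t_{k-1}}).
$$
On $\{\tau>1\}$ we have $P_k(\theta)=P_k(\theta_0)-D_k/n$. Expanding the squares and inserting $P_k(\theta_0)=\e\Delta_kL+e_k$, we obtain
\begin{equation}\label{identity}
\Psi(\theta)-\Psi(\theta_0)=\int_0^1|D(\ut,\bS_{\ut})|^2dt-2\e\int_0^1h^\top W(\theta_0+vh)dv-2\sum_{k=1}^nD_k^\top e_k .
\end{equation}
On $T$, both $|D|$ and the Lipschitz constant of $D$ are at most $C|h|$. So the first term differs from $F(\theta)$ by at most $C|h|^2(n^{-1}+\sup_t|\bS_t-S^0_t|)$. The second differs from $-2\e h^\top W(\theta_0)$ by at most $2\e[W]|h|^{3/2}$. The third has modulus at most $C|h|\sum_k|e_k|$. Since $|h|\le\operatorname{diam}\Theta$, Lemma \ref{path} gives (\ref{main}).\hfill$\square$

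\medskip
\noindent{\bf Proof of Theorem \ref{thm1}.}\ \ By Lemmas \ref{path} and \ref{expansion}, $\sup_{\overline\Theta}|\Psi-\Psi(\theta_0)-F|=o_p(1)$. Hence $0\le F(\hat\theta^*)\le o_p(1)$. The function $F$ is continuous on the compact set $\overline\Theta$. By (A4) and the continuity of its integrand, it vanishes only at $\theta_0$. It is therefore bounded away from zero outside each neighbourhood of $\theta_0$, and $\hat\theta^*\xrightarrow{P}\theta_0$.\hfill$\square$

\subsection{Proof of Theorem \ref{thm2}}

\begin{lem}\label{score}
If (A5) holds, then $W(\theta_0)\xrightarrow{P}\zeta$.
\end{lem}
{\bf Proof.}\ \ By Lemma \ref{path} and the subsequence criterion for convergence in probability, we may assume that $\sup_t|\bS_t-S^0_t|\to0$ almost surely. Then the bounded predictable process $J_t=A^\top(\ut,\bS_{\ut},\theta_0)$ converges uniformly to $J^0_t=A^\top(t,S^0_t,\theta_0)$. We have $W(\theta_0)=\int_0^1J_tdL_t$ and $\zeta=\int_0^1J^0_tdL^0_t$.

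The large-jump parts of these integrals are sums over the same finitely many atoms of $N$, and they converge term by term by (A5). By It\^o's isometry, the difference of the martingale parts has second moment
$$
E\int_0^1\bigg\{|J_t\sigma(t,\bS_t)-J^0_t\sigma(t,S^0_t)|^2+\int_{\{|u|\le1\}}|J_tH(t,\bS_{t-},u)-J^0_tH(t,S^0_t,u)|^2\mu(du)\bigg\}dt,
$$
where matrices carry the Hilbert--Schmidt norm. The two integrands tend to zero by (A5), and are bounded by $C$ and $C\eta^2(u)$ respectively. Dominated convergence completes the proof.\hfill$\square$

\medskip
\noindent{\bf Proof of Theorem \ref{thm2}.}\ \ It suffices to prove the second assertion. Since $\partial_\theta A$ is bounded, $F(\theta_0+h)=h^\top Ih+O(|h|^3)$. Let $y=y_n$ be random vectors such that $\e y\xrightarrow{P}0$ and $P(\theta_0+\e y\in\overline\Theta)\to1$. Put $h=\e y$ in (\ref{main}) and divide by $\e^2$. The right side becomes
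$$
R\,|y|\big(|\e y|^{1/2}+(n\e)^{-1}+n^{-1/2}\big),
$$
which is $o_p(1)|y|$ by (A6). With Lemma \ref{score} and $y_0=I^{-1}\zeta$, this gives
\begin{align}\label{quad}
\e^{-2}\big\{\Psi(\theta_0+\e y)-\Psi(\theta_0)\big\}&=y^\top Iy-2y^\top\zeta+o_p(1)(1+|y|^2)\nonumber\\
&=(y-y_0)^\top I(y-y_0)-y_0^\top Iy_0+o_p(1)(1+|y-y_0|^2).
\end{align}
We may take $y=y_0$, because $\theta_0$ is an interior point. We may also take $y=\hat y:=\e^{-1}(\hat\theta^*-\theta_0)$, by Theorem \ref{thm1}. Subtract these two instances of (\ref{quad}) and use $\Psi(\hat\theta^*)\le\Psi(\theta_0+\e y_0)+o_p(\e^2)$ to get
$$
(\hat y-y_0)^\top I(\hat y-y_0)\le o_p(1)(1+|\hat y-y_0|^2).
$$
Since $I$ is positive definite, $\hat y\xrightarrow{P}y_0$.\hfill$\square$

\subsection{Proof of Corollary \ref{cor}}

Choose $\rho$ so small that $T\subset[0,1]\times\mathcal U$. Then $w$ is bounded, Lipschitz and positive definite on $T$. Put $w_k=w(t_{k-1},\bS_{t_{k-1}})$. On $\{\tau>1\}$, identity (\ref{identity}) holds for $\Psi^w$ after three substitutions: $|D|^2$ becomes $D^\top wD$, the matrix $A^\top$ in $W$ becomes $A^\top w$, and $D_k^\top e_k$ becomes $D_k^\top w_ke_k$. As $w$ does not depend on $\theta$, the estimates in Lemmas \ref{expansion} and \ref{score} change only by constants. These lemmas thus hold with $\zeta_w$ in place of $\zeta$ and with $F_w(\theta)=\int_0^1(D^\top wD)(t,S^0_t)dt$ in place of $F$. The function $F_w$ is continuous, vanishes only at $\theta_0$, and satisfies $F_w(\theta_0+h)=h^\top I_wh+O(|h|^3)$. These are the only properties of $F$ used in the proofs of the two theorems.\hfill$\square$

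\section{Conclusion}

The consistency and the limit of the LSE both follow from inequality (\ref{main}). Its proof needs two derivatives of the drift in $\theta$ and two moments of the compensated jumps, whatever the dimension of the parameter, and it needs them only near $S^0$. The argument also gives a sufficient accuracy for numerical work: minimizing the contrast to within $o_p(1)$ preserves consistency, and minimizing it to within $o_p(\e^2)$ preserves the limit.

\end{document}
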